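# Nonnegative inertia cannot accelerate extragradient and fixed point algorithms with bounded trial steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether inertia can improve the worst-case residual rate of extragradient, proximal point and Krasnosel'skiĭ–Mann iterations in Hilbert space. We consider all methods whose steps are linear combinations of past operator values, taken at trial points that are reached from the iterates by steps of total size at most $\gamma$. The coefficients may be unbounded, may reach arbitrarily far into the past, and may be chosen with full knowledge of the problem. Given $N$ and $V$, we construct one linear monotone operator on which every such method whose negative coefficients have total size at most $V$ leaves a residual of at least $\|x_0-x^*\|/(1000(\gamma\sqrt N+V))$ after $N$ steps. Thus nonnegative inertia, whether classical, alternated or multi-step, cannot beat the order $N^{-1/2}$. For $0\le V\le N$, the order $1/(\sqrt N+V)$ is attained for nonexpansive mappings, and for $1$-Lipschitz monotone equations with $\gamma=2$. The proof represents the iterates by independence polynomials of interval graphs.

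**Keywords:** alternated inertia; variational inequality; fixed point; lower complexity bound; independence polynomial

**Mathematics Subject Classification:** 47H05, 47H09, 65K15, 90C60

## 1. Introduction

Let $H$ be a real Hilbert space, $D\subset H$ a nonempty closed convex set, and $A:H\to H$ an operator. The variational inequality problem asks for $x^*\in D$ such that $\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in D$. When $D=H$, this is the equation $Ax^*=0$, and progress is measured by the residual $\|Ax\|$. For the fixed point problem of a mapping $T$, the residual is $\|x-Tx\|$.

The basic method for a monotone Lipschitz operator is the extragradient method of Korpelevich [1]:

$$s_n=P_D(x_n-\tau Ax_n),\qquad x_{n+1}=P_D(x_n-\tau As_n).\tag{1.1}$$

Censor et al. [2] replaced the second projection by a projection onto a half-space. For $D=H$ and a suitable $\tau$, the residual of (1.1) after $N$ steps is $O(N^{-1/2})$ [3]. The proximal point and Krasnosel'skiĭ–Mann iterations have the same order.

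The usual attempt to speed up these methods is inertia [4]: the step is applied at $x_n+\theta_n(x_n-x_{n-1})$, with $\theta_n\ge0$. In smooth convex minimization, this device gives Nesterov's optimal method [5]. Mu and Peng [6] and Iutzeler and Hendrickx [7] applied it only at every other step. Wang, Wu, Shehu and Huang [8] combined this alternated inertia with a line search and a fixed point step:

$$\begin{cases}h_n=x_n\ \ (n\text{ even}),\qquad h_n=x_n+\varpi(x_n-x_{n-1})\ \ (n\text{ odd}),\\ s_n=P_D(h_n-\tau_nAh_n),\\ e_n=P_{\mathscr H_n}(h_n-\tau_nAs_n),\\ x_{n+1}=(1-\kappa_n)e_n+\kappa_nTe_n.\end{cases}\tag{1.2}$$

Here $\mathscr H_n=\{x:\langle h_n-\tau_nAh_n-s_n,x-s_n\rangle\le0\}$, and $\tau_n\le\gamma$ is found by backtracking. They study weak convergence and support the design by numerical comparisons. This leaves open the question that motivates inertia. Can some choice of the inertial parameters, perhaps very large, self-adaptive, or involving many past iterates, improve the rate?

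Faster methods do exist. Halpern's iteration [9], the accelerated proximal point method [10] and anchored extragradient methods [11, 12] have residual $O(1/N)$, an order that is optimal for general first-order methods [11, 13]. All of them subtract part of the earlier steps, whereas inertia repeats part of them.

The closest negative results are due to Golowich et al. [14, 15], who proved lower bounds of order $N^{-1/2}$ for stationary linear methods with a fixed memory length. Poon and Liang [16] explained geometrically why inertia fails on spiral trajectories, and Gidel et al. [17] showed that negative momentum can help in games. For convex minimization, Ma and Zhang [18] proved a lower bound for the heavy-ball method with predetermined parameters.

These results do not cover adaptive parameters with unlimited memory, and the gap is not a formality. Wu et al. [19] showed that time-varying, unbounded step sizes accelerate the extragradient method on biaffine problems. Moreover, the standard hard example, a planar rotation, is useless against adaptive inertia. Once the past steps positively span the plane, one nonnegative combination of them reaches the solution.

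In this paper we study all iterations

$$x_{k+1}=x_k-\sum_jc_{kj}Ay_j,\tag{1.3}$$

where the $y_j$ are the trial points formed so far. Each trial point is obtained from an iterate by explicit or proximal steps of total size at most $\gamma$. The real coefficients $c_{kj}$ are arbitrary. Let $V_N$ be the total size of the negative coefficients in the first $N$ steps; nonnegative inertia gives $V_N=0$. We prove the following.

1. For each $R\ge\gamma$ there are a linear monotone operator $A$ and a point $x_0$, at distance $1$ from its unique zero, such that every iteration (1.3) has $\|Ax_N\|\ge1/(1000R)$ as long as $\gamma\sqrt N+V_N\le R$ (Theorem 3.1).
2. If $V_N\le V$ is required, where $0\le V\le N$, the optimal worst-case residual has order $1/(\sqrt N+V)$. This holds for nonexpansive mappings, and for $1$-Lipschitz monotone equations with $\gamma=2$ (Theorem 3.2). In particular, the rate $O(1/N)$ requires negative coefficients of total size of order $N$.
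3. For every nonincreasing square-summable sequence $(\varepsilon_N)$, there is one problem on which every iteration (1.3) with nonnegative coefficients has residual at least a constant times $\varepsilon_N$ for all $N$ (Theorem 3.3).

The hard problems are infinite-dimensional and do not depend on the method. The bounds therefore apply to every self-adaptive or randomized choice of the coefficients. They concern the iterates themselves, since averaging counts as a step with negative coefficients.

Section 2 collects definitions and known results. Section 3 proves the three theorems. Section 4 applies them to (1.2) and related methods, and discusses their scope.

## 2. Preliminaries

We write $\mathrm i$ for the imaginary unit and $\delta_{l,m}$ for the Kronecker symbol.

**Definition 2.1.** *An operator $A$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. A bounded linear operator is skew if $A^*=-A$; it is then monotone. A mapping is nonexpansive if it is $1$-Lipschitz.*

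If $A$ is continuous and monotone, then $(I+\tau A)^{-1}$ is everywhere defined and nonexpansive for $\tau>0$ [20].

**Lemma 2.1.** *Let $T$ be nonexpansive, let $A$ be monotone and $1$-Lipschitz, and let $\|x_0-x^*\|\le1$, where $x^*$ is a fixed point of $T$ in (1), (2) and a zero of $A$ in (3), (4). For $N\ge1$:*

(1) *[20] If $x_{k+1}=(x_k+Tx_k)/2$, then $\|x_N-Tx_N\|\le2/\sqrt{N+1}$.*

(2) *[9] If $x_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}Tx_k$, then $\|x_N-Tx_N\|\le2/(N+1)$.*

(3) *[3] If $x_{k+1}=x_k-\frac12A(x_k-\frac12Ax_k)$, then $\|Ax_N\|\le4/\sqrt{3(N+1)}$.*

(4) *[12] If $y_k=x_k+\frac{x_0-x_k}{k+1}-\frac k{k+1}Ax_k$ and $x_{k+1}=x_k+\frac{x_0-x_k}{k+1}-Ay_k$, then $\|Ax_N\|\le2/N$.*

The proofs of these bounds do not depend on the dimension. The next lemma is the Poisson inequality for a strip [21, 22].

**Lemma 2.2.** *Let $F$ be bounded and continuous on $S=\{\xi\in\mathbb C:0\le\operatorname{Re}\xi\le\pi/3\}$ and holomorphic in its interior. Put*

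$$K_\pm(t)=\frac{3}{2\pi(\sqrt2\cosh3t\pm1)}.$$

*Then $\int_{\mathbb R}K_-=3/4$, and*

$$\log|F(\pi/12)|\le\int_{\mathbb R}\log|F(\mathrm it)|\,K_-(t)\,dt+\int_{\mathbb R}\log|F(\pi/3+\mathrm it)|\,K_+(t)\,dt.$$

Let $\mu$ be the probability measure $\frac43K_-(t)\,dt$. Its density is at most $2/\cosh3t$. The substitution $u=\sinh t$ gives $\int_{\mathbb R}\cosh^2t/\cosh3t\,dt=\pi/2$. Hence

$$\int\cosh^2t\,K_+(t)\,dt\le\frac3{4\sqrt2}<0.531,\qquad\int\cosh^2t\,d\mu\le\pi.\tag{2.1}$$

Among probability densities bounded by $2$, the uniform density on $[-\frac14,\frac14]$ minimizes the mean of $\log|t|$. Therefore

$$\int\log|\sinh t|\,d\mu\ge\int\log|t|\,d\mu\ge-1-\log4.\tag{2.2}$$

**Definition 2.2.** *For a complex array $z=(z_{kl})_{0\le l\le k<N}$, define*

$$P_0(z)=1,\qquad P_{k+1}(z)=P_k(z)+\sum_{l=0}^kz_{kl}P_l(z).\tag{2.3}$$

*We regard $z_{kl}$ as the weight $z_v$ of the integer interval $v=\{l,\dots,k\}$.*

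**Lemma 2.3.** *$P_n(z)=\sum_{\mathcal I}\prod_{v\in\mathcal I}z_v$, where $\mathcal I$ runs over all families of pairwise disjoint intervals in $\{0,\dots,n-1\}$.*

*Proof.* A family in $\{0,\dots,k\}$ either avoids $k$, or consists of one interval $\{l,\dots,k\}$ and a family in $\{0,\dots,l-1\}$. This is (2.3). □

Thus $P_n$ is the weighted independence polynomial of an interval graph.

## 3. Main results

Let $A:H\to H$ be continuous and monotone. We study the following general scheme.

---

**Algorithm 1**

**Initialization:** Let $x_0\in H$ and $\gamma>0$. Start with an empty list of trial points.

**Iterative step:** For $k=0,1,\dots$, calculate $x_{k+1}$ as follows.

**Step 1.** Append finitely many points to the list $y_1,y_2,\dots$. Each new point has one of the forms

$$y_j=x_k-\sum_{m<j}\tau_{jm}Ay_m\quad\text{with}\quad\sum_{m<j}|\tau_{jm}|\le\gamma,$$

$$y_j=(I+\tau_jA)^{-1}x_k\quad\text{with}\quad0<\tau_j\le\gamma.$$

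Record its stage $\sigma(j)=k$. The choice $y_j=x_k$ is allowed.

**Step 2.** Choose any real numbers $c_{kj}$ and set

$$x_{k+1}=x_k-\sum_{j:\,\sigma(j)\le k}c_{kj}Ay_j.$$

---

A *run* is any sequence obtained in this way; no rule for choosing the parameters is assumed. The *negative mass* of its first $N$ steps is

$$V_N=\sum_{k<N}v_k,\qquad v_k=\sum_j\max\{-c_{kj},0\}.$$

On a suitable linear problem, $x_N$ is described by one scalar function $p_N(w)$, and the spectrum corresponds to imaginary $w$. We will bound $p_N$ from below at one positive point and from above on a hyperbola, using the same exponential function in both bounds. Lemma 2.2 will then show that $p_N$ cannot be small on the imaginary axis.

We begin with two inequalities for the polynomials (2.3). Expanding a product of two such polynomials over connected components is a known technique; see Heilmann and Lieb [23] and Bencs [24]. Here we compare two copies with three.

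**Lemma 3.1.** *Suppose that $|\operatorname{Re}z_v|\le X_v$ and $|z_v|\le\frac2{\sqrt3}X_v$ for every interval $v$. Then*

$$|P_N(z)|^2\le P_N\big(\tfrac23X\big)^3.$$

*Proof.* By Lemma 2.3, $|P_N(z)|^2=P_N(z)P_N(\bar z)$ is a sum over ordered pairs of families of disjoint intervals. Likewise, $P_N(\frac23X)^3$ is a sum of nonnegative terms over ordered triples. Group both sums by the multiset union $U$ of the families. In the first sum, $U$ covers every point at most twice. It suffices to compare the two contributions of each such $U$.

Order the members of $U$ by their left endpoints. An earlier member that meets $v$ contains the left endpoint of $v$, so there is at most one such member. Hence the intersection graph of $U$ is a forest. If an interval occurs twice, its two copies form a component. Both contributions factor over the components, which are of three kinds.

(a) *A single interval $v$.* Its factor in the first sum is $z_v+\bar z_v$, of modulus at most $2X_v$. Its factor in the second sum is $3\cdot\frac23X_v=2X_v$.

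(b) *A doubled interval $v$.* The factors are $|z_v|^2\le\frac43X_v^2$ and $\binom32(\frac23X_v)^2=\frac43X_v^2$.

(c) *A tree of $n\ge2$ distinct intervals.* It has $2$ proper colorings with two colors, and $3\cdot2^{n-1}$ with three colors. The first factor has modulus at most $2(\frac43)^{n/2}\prod X_v$. The second equals $\frac32(\frac43)^n\prod X_v$, which is at least as large because $(\frac43)^{n/2}\ge\frac43$.

Multiplying over the components and summing over $U$ proves the claim. □

**Lemma 3.2.** *Let $a=(a_{kl})$ be a nonnegative array and put $Z_k(s)=P_k(sa)$. If $s>0$, $n\ge2$ and $\eta\ge0$ are real numbers, then*

$$Z_N\big(n(1+\eta)s\big)\le(1+\eta^2)^NZ_N(s)^n.$$

*Proof.* Put $s'=n(1+\eta)s$ and $\theta=s/s'\in(0,1)$. Define

$$\zeta_k=\frac{Z_k(s')}{Z_{k-1}(s')}\ge1,\qquad\Pi_k=\prod_{j=1}^k(1-\theta+\theta\zeta_j).$$

The ratio $\Pi_k/Z_k(s')$ is nonincreasing in $k$. We claim that $Z_k(s)\ge\Pi_k$. This holds for $k=0$. If it holds up to $k$, then

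$$Z_{k+1}(s)\ge\Pi_k+\theta s'\sum_la_{kl}\Pi_l\ge\Pi_k+\theta\frac{\Pi_k}{Z_k(s')}\,s'\sum_la_{kl}Z_l(s')=\Pi_{k+1}.$$

The geometric mean is superadditive, so

$$Z_N(s)^{1/N}\ge\Pi_N^{1/N}\ge1-\theta+\theta Z_N(s')^{1/N}.$$

Put $\beta=Z_N(s)^{1/N}-1\ge0$. Using $n\beta\eta\le(n\beta)^2/4+\eta^2$ and Bernoulli's inequality, we obtain

$$Z_N(s')^{1/N}\le1+n\beta(1+\eta)\le\Big(1+\frac{n\beta}2\Big)^2+\eta^2\le(1+\eta^2)(1+\beta)^n.$$

Now raise both sides to the power $N$. □

We next define the hard problem. The following assumption is in force in Lemmas 3.3–3.6.

**Assumption 3.1.**

(a) *We have $\gamma=1$ and $R\ge1$, and we put*

$$\rho=\frac1{50R},\qquad r_0=\rho\sin\frac\pi{12},\qquad W(w)=\frac w{1-9w^2},\qquad\Omega=\{\rho\sin\xi:\xi\in S\}.$$

(b) *$H$ is the complex space $L^2(\mu)$ with the real inner product $\operatorname{Re}\int f\bar g\,d\mu$. The starting point is the constant function $x_0=1$, and*

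$$(Af)(t)=-W(\mathrm i\rho\sinh t)f(t)=\frac{-\mathrm i\rho\sinh t}{1+9\rho^2\sinh^2t}\,f(t).$$

(c) *A run of Algorithm 1 and an integer $N\ge1$ are fixed, with $\sqrt N+V_N\le R$.*

The operator $A$ is skew and injective, $\|A\|\le1/6$, and $\|x_0\|=1$. Also $r_0<0.0052$ and $r_0V_N<0.0052$.

**Lemma 3.3.** *For $w\in\Omega$,*

$$|W(w)|\le\tfrac12,\qquad|W(w)-w|+2|W(w)|^2\le\tfrac{45}2|w|^2.$$

*Proof.* Write $w=\rho\sin(x+\mathrm it)$ with $0\le x\le\pi/3$. Then

$$|w|^2=\rho^2(\sin^2x+\sinh^2t),\qquad\operatorname{Re}w^2=\rho^2(\sin^2x-\cos2x\,\sinh^2t).$$

Since $\cos2x\ge-\frac12$, we have $2\operatorname{Re}w^2\le|w|^2+\rho^2$. With $u=9|w|^2$, this gives

$$|1-9w^2|^2\ge1-u+u^2-9\rho^2\ge\big(\tfrac14-9\rho^2\big)(1+u)^2\ge\tfrac19(1+u)^2.$$

Hence $|W|\le3|w|/(1+9|w|^2)\le\min\{\frac12,3|w|\}$. Finally, $W-w=9w^2W$, so $|W-w|\le\frac92|w|^2$. □

Using the parameters of the fixed run, define functions on $\Omega$ by $p_0=1$ and

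$$q_j=p_{\sigma(j)}+W\sum_{m<j}\tau_{jm}q_m\quad\text{or}\quad q_j=\frac{p_{\sigma(j)}}{1-\tau_jW},\qquad p_{k+1}=p_k+W\sum_jc_{kj}q_j.\tag{3.1}$$

The choice for $q_j$ follows the form of $y_j$. By Lemma 3.3, these are rational functions that are bounded on $\Omega$, and they are real at real points. By construction,

$$x_k(t)=p_k(\mathrm i\rho\sinh t).\tag{3.2}$$

**Lemma 3.4.** *For each $w\in\Omega$ and each $j$, there are numbers $g_{jl}$ such that*

$$q_j=\sum_{l\le\sigma(j)}g_{jl}\,p_l,\qquad\sum_l|g_{jl}-\delta_{l,\sigma(j)}|\le2|W|.$$

*Proof.* We use induction on $j$. For the first form in (3.1), take

$$g_{jl}=\delta_{l,\sigma(j)}+W\sum_{m<j}\tau_{jm}g_{ml}.$$

The bound follows from $\sigma(m)\le\sigma(j)$, $\sum_m|\tau_{jm}|\le1$ and $\sum_l|g_{ml}|\le1+2|W|\le2$. For the second form, use $|(1-\tau_jW)^{-1}-1|\le|W|/(1-|W|)\le2|W|$. □

From now on, $Z_k$ is the polynomial of Lemma 3.2 built from the positive coefficients of the run. That is, we set

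$$a_{kl}=\sum_{j:\,\sigma(j)=l}\max\{c_{kj},0\},\qquad s=r_0(1-5r_0),\qquad\varphi=\log Z_N(s)\ge0.$$

**Lemma 3.5.** $p_N(r_0)\ge0.975\,e^{\varphi}$.

*Proof.* All the functions in (3.1), and $W$, are evaluated at $r_0$. Note that $r_0\le W\le1.001r_0$. Put

$$m_k=\max_{l\le k}p_l\ge1,\qquad\lambda_k=\prod_{l<k}(1-4r_0v_l).$$

We prove by induction on $k\le N$ that

$$p_k\ge(1-2r_0V_k)m_k,\qquad p_k\ge\lambda_kZ_k(s).\tag{3.3}$$

Both inequalities hold for $k=0$. Suppose that they hold up to $k$. Then $p_l\ge m_l/2>0$ for $l\le k$. If $\sigma(j)\le k$, Lemma 3.4 gives

$$|q_j-p_{\sigma(j)}|\le2Wm_{\sigma(j)}\le4Wp_{\sigma(j)}.$$

Consequently $s\,p_{\sigma(j)}\le Wq_j\le2r_0m_k$, and (3.1) yields

$$p_{k+1}\ge p_k+s\sum_{l\le k}a_{kl}p_l-2r_0v_km_k.\tag{3.4}$$

If $p_{k+1}\ge m_k$, the first inequality in (3.3) is immediate for $k+1$. Otherwise $m_{k+1}=m_k$, and it follows from (3.4).

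For the second inequality, insert $m_k\le2p_k$ into (3.4). Since $(\lambda_k)$ is nonincreasing,

$$p_{k+1}\ge(1-4r_0v_k)\lambda_kZ_k(s)+s\sum_la_{kl}\lambda_lZ_l(s)\ge\lambda_{k+1}Z_{k+1}(s).$$

This proves (3.3). Finally, $\lambda_N\ge1-4r_0V_N>0.975$. □

**Lemma 3.6.** *For $t\in\mathbb R$ and $w=\rho\sin(\pi/3+\mathrm it)$,*

$$\log|p_N(w)|\le\frac{\varphi}{r_0}\operatorname{Re}w+0.6\cosh^2t.$$

*Proof.* Put $r=\operatorname{Re}w=\frac{\sqrt3}2\rho\cosh t$. Then $|w|\le\frac2{\sqrt3}r$ and $r\ge3r_0$. By (3.1) and Lemma 3.4, we have $p_k(w)=P_k(z)$, where

$$z_{kl}=\sum_jc_{kj}Wg_{jl}$$

and $g_{jl}=0$ for $l>\sigma(j)$.

Let $e_{jl}=|Wg_{jl}-w\delta_{l,\sigma(j)}|$. Lemmas 3.3 and 3.4 give

$$\sum_le_{jl}\le|W-w|+2|W|^2\le30r^2.\tag{3.5}$$

The array

$$X_{kl}=\sum_j|c_{kj}|\big(r\delta_{l,\sigma(j)}+e_{jl}\big)$$

satisfies $|\operatorname{Re}z_{kl}|\le X_{kl}$ and $|z_{kl}|\le\frac2{\sqrt3}X_{kl}$. Writing $M_k=P_k(\frac23X)$, we obtain from Lemma 3.1 that

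$$\log|p_N(w)|\le\tfrac32\log M_N.\tag{3.6}$$

The sequence $(M_k)$ is nondecreasing, and $e_{jl}=0$ for $l>\sigma(j)$. With $s'=\frac23r(1+30r)$, inequality (3.5) therefore gives

$$M_{k+1}\le M_k+s'\sum_j|c_{kj}|M_{\sigma(j)}\le(1+s'v_k)M_k+s'\sum_la_{kl}M_l.$$

By induction,

$$M_N\le e^{s'V_N}Z_N(s').\tag{3.7}$$

Now $s'=n(1+\eta)s$, where

$$n=\frac{2r}{3r_0}\ge2,\qquad0\le\eta=\frac{30r+5r_0}{1-5r_0}\le33r.$$

Lemma 3.2 gives $\log Z_N(s')\le n\varphi+N\eta^2$. Combining this with (3.6) and (3.7), we find

$$\log|p_N(w)|\le\frac{\varphi}{r_0}r+\frac32\cdot33^2Nr^2+V_Nr(1+30r).$$

Each of $\rho$, $\rho\sqrt N$ and $\rho V_N$ is at most $1/50$. Hence the last two terms are at most $0.5\cosh^2t$ and $0.03\cosh^2t$, respectively. □

**Theorem 3.1.** *Let $\gamma>0$ and $R\ge\gamma$. On a separable real Hilbert space there exist an injective skew operator $A$, with $\|A\|\le1/(6\gamma)$, and a unit vector $x_0$ with the following property. Every run of Algorithm 1 from $x_0$ satisfies*

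$$\|Ax_N\|\ge\frac1{1000R}\qquad\text{for all }N\ge1\text{ with }\gamma\sqrt N+V_N\le R.$$

*Proof.* First let $\gamma=1$, and take the problem in Assumption 3.1. It depends only on $R$. Fix a run and an index $N$ as in the statement, and set

$$F(\xi)=p_N(\rho\sin\xi)\exp\Big(-\frac\varphi{r_0}\rho\sin\xi\Big).$$

Since $\varphi\ge0$ and $\operatorname{Re}\sin\xi\ge0$ on $S$, the function $F$ satisfies the hypotheses of Lemma 2.2. By (3.2) and Lemmas 3.5 and 3.6,

$$|F(\mathrm it)|=|x_N(t)|,\qquad\log|F(\pi/12)|\ge-0.03,\qquad\log|F(\pi/3+\mathrm it)|\le0.6\cosh^2t.$$

Lemma 2.2 and (2.1) now give

$$\int\log|x_N|\,d\mu\ge\frac43(-0.03-0.6\cdot0.531)>-\frac12.$$

By (2.1) and (2.2),

$$\int\log|W(\mathrm i\rho\sinh t)|\,d\mu\ge\log\rho-1-\log4-9\pi\rho^2>\log\rho-2.4.$$

Jensen's inequality yields

$$\|Ax_N\|\ge\exp\int\log|Ax_N|\,d\mu\ge e^{-2.9}\rho>\frac\rho{20}=\frac1{1000R}.$$

For general $\gamma$, take the operator $A_1$ constructed for $R/\gamma$ and put $A=A_1/\gamma$. Dividing all coefficients by $\gamma$ turns a run for $A$ into a run for $A_1$ with trial bound $1$ and negative mass $V_N/\gamma$. The claim follows. □

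We next determine the best residual available for a given negative mass. Define two minimax quantities on $H=\ell^2$. In both, the starting point is within distance $1$ of a solution, and methods must have negative mass at most $V$ in their first $N$ steps.

- $\mathcal E_{\rm fix}(N,V)$ is the infimum, over methods of the form $x_{k+1}=x_k-\sum_{l\le k}c_{kl}(x_l-Tx_l)$, of the worst value of $\|x_N-Tx_N\|$ over nonexpansive $T$.
- $\mathcal E_{\rm mon}(N,V)$ is the infimum, over methods of the form of Algorithm 1 with $\gamma=2$, of the worst value of $\|Ax_N\|$ over monotone $1$-Lipschitz $A$.

A method may choose its coefficients with full knowledge of the operator.

**Theorem 3.2.** *For $N\ge1$ and $0\le V\le N$, both $\mathcal E_{\rm fix}(N,V)$ and $\mathcal E_{\rm mon}(N,V)$ lie between*

$$\frac1{2000(\sqrt N+V)}\qquad\text{and}\qquad\frac5{\sqrt N+V}.$$

*The upper bounds are achieved with predetermined coefficients and at most two operator evaluations per step.*

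*Proof.* For the lower bound on $\mathcal E_{\rm mon}$, apply Theorem 3.1 with $\gamma=2$ and $R=2\sqrt N+V$.

For $\mathcal E_{\rm fix}$, apply it with $\gamma=1$ and $R=\sqrt N+V$, and put $T=(I+A)^{-1}$. Then $Tx_l$ is a trial point and $x_l-Tx_l=A(Tx_l)$, so every method in question produces a run. Since $Ax_N=(I+A)(x_N-Tx_N)$, we have $\|x_N-Tx_N\|\ge\frac67\|Ax_N\|$. This proves the lower bound.

If $V\le\sqrt N$, the upper bounds follow from Lemma 2.1(1) and (3). Those methods have no negative coefficients.

If $V>\sqrt N$, put $n=\min\{N,\lfloor2V\rfloor\}$, so that $V\le n\le2V$. Perform $n$ steps of the method in Lemma 2.1(2) or (4), and use zero coefficients afterwards. The residual is at most $2/V\le4/(\sqrt N+V)$.

It remains to count the negative mass. For the method in (2), induction gives

$$\frac{x_0-x_k}{k+2}=\sum_{l<k}\frac{l+1}{(k+1)(k+2)}(x_l-Tx_l).$$

For the method in (4), it gives

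$$\frac{x_0-x_k}{k+1}=\sum_{l<k}\frac{l+1}{k(k+1)}Ay_l.$$

In each case the displayed coefficients sum to at most $\frac12$. They are the only source of negative mass in step $k$, so the total is at most $n/2\le V$. In (4), the point $y_k$ is a trial point whose coefficients have total size at most $\frac32\le\gamma$. □

The last theorem removes the dependence of the hard problem on the number of steps.

**Theorem 3.3.** *Let $\gamma=1$, and let $\varepsilon_1\ge\varepsilon_2\ge\dots>0$ satisfy $\sum_n\varepsilon_n^2\le1$. There exist an injective skew operator $A$ on $\ell^2$, with $\|A\|\le1/6$, and a point $x_0$, with $\|x_0\|\le1$, such that every run of Algorithm 1 from $x_0$ satisfies*

$$\|Ax_N\|\ge\frac{\varepsilon_{\lceil N+V_N^2\rceil}}{3200}\qquad\text{for all }N\ge1.$$

*In particular, $\|Ax_N\|\ge\varepsilon_N/3200$ for all $N\ge1$ if all the coefficients $c_{kj}$ are nonnegative.*

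*Proof.* For $j\ge0$, let $(A_j,u_j)$ be the operator and unit vector given by Theorem 3.1 for $R_j=2^{(j+1)/2}$. Put $n_j=\lceil2^{j-1}\rceil$ and $b_j=2^{j/2}\varepsilon_{n_j}$. By Cauchy condensation,

$$\sum_{j\ge0}b_j^2=\varepsilon_1^2+2\sum_{m\ge0}2^m\varepsilon_{2^m}^2\le5.$$

Take $A=\bigoplus_jA_j$ and $x_0=5^{-1/2}\bigoplus_jb_ju_j$. The direct sum of the underlying spaces is isometric to $\ell^2$. The $j$th component of any run for $A$ is a run for $A_j$ with the same coefficients.

Given $N$, put $M=\lceil N+V_N^2\rceil$, and let $j\ge0$ be the least integer with $M\le2^j$. Then $n_j\le M$ and $\sqrt N+V_N\le\sqrt{2M}\le R_j$. By linearity and Theorem 3.1,

$$\|Ax_N\|\ge\frac{b_j}{\sqrt5\cdot1000R_j}=\frac{\varepsilon_{n_j}}{1000\sqrt{10}}\ge\frac{\varepsilon_M}{3200}.\qquad\square$$

Square summability cannot be weakened in Theorem 3.3. The proximal point method $x_{k+1}=(I+A)^{-1}x_k$ has nonnegative coefficients and satisfies

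$$\|x_{k+1}-x^*\|^2+\|Ax_{k+1}\|^2\le\|x_k-x^*\|^2.$$

Its residuals are therefore square-summable on every solvable problem.

## 4. Examples

This section identifies methods covered by the theorems. Since the bounds hold for all parameter choices, we give no numerical comparisons.

**Example 4.1** (Alternated and multi-step inertia). Starting from $x_1=x_0$, consider

$$\begin{cases}h_n=x_n+\sum_{j=2}^n\theta_{nj}(x_j-x_{j-1}),\\ s_n=h_n-\tau_nAh_n,\\ x_{n+1}=h_n-\lambda_nAs_n,\end{cases}\tag{4.1}$$

with arbitrary $\theta_{nj}\ge0$, $\lambda_n\ge0$ and $\tau_n\in[0,\gamma]$. For $D=H$ and $T=I$, scheme (1.2) has this form for every $\varpi\ge0$ and every outcome of its line search.

By induction, $x_{n+1}-x_n$ is a nonnegative combination of $-As_1,\dots,-As_n$. The same is then true of

$$h_{n+1}-h_n=-\lambda_nAs_n+(h_{n+1}-x_{n+1}).$$

Thus $h_1,\dots,h_N,x_{N+1}$ is a run with $N$ steps and no negative mass. On the problem of Theorem 3.1 with $R=\gamma\sqrt N$,

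$$\|Ax_{N+1}\|\ge\frac1{1000\gamma\sqrt N}.$$

This operator is linear and monotone, so it is pseudo-monotone, uniformly continuous and sequentially weakly continuous, as required in [8]. The plain extragradient method already attains this order.

The same argument applies if the last two lines of (4.1) are replaced by $x_{n+1}=h_n+\kappa_n(Th_n-h_n)$, with $\kappa_n\ge0$ and $T=(I+\gamma A)^{-1}$. This covers inertial Krasnosel'skiĭ–Mann iterations.

**Example 4.2** (Other basic steps). Let $D=H$ and let all trial step sizes be at most $\gamma$. Put $s=h-\tau Ah$.

- Tseng's step [25] equals $h-\tau As$.
- The projection and contraction direction $(h-s)-\tau(Ah-As)$ equals $\tau As$.
- Popov's method [26], $y_k=x_k-\tau Ay_{k-1}$ and $x_{k+1}=x_k-\tau Ay_k$, is an instance of Algorithm 1.
- Projecting $x_k$ onto an intersection of half-spaces $\{z:\langle Ay_j,z-y_j\rangle\le0\}$ subtracts a nonnegative combination of the vectors $Ay_j$.

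All of these steps have $v_k=0$. So do proximal steps and heavy-ball steps with nonnegative parameters. No mixture of them, with any nonnegative inertia, improves the order $N^{-1/2}$.

**Example 4.3** (Finite dimensions). Suppose that a method uses no resolvents and at most $m$ trial points. Then its iterates, trial points and their images under $A$ lie in

$$E=\operatorname{span}\{x_0,Ax_0,\dots,A^{m+1}x_0\}.$$

The compression of $A$ to $E$ is skew and produces the same runs with the same residuals. For such methods, the residual bound of Theorem 3.1 holds in dimension at most $m+2$.

**Example 4.4** (What is not excluded). Some bound on the trial steps is necessary, because one resolvent with parameter $\tau$ gives a residual of at most $\|x_0-x^*\|/\tau$. Unbounded explicit steps also accelerate on biaffine problems [19].

Anchoring and averaging undo parts of earlier steps, and hence contribute to $V_N$. So does a double-inertial scheme that extrapolates its evaluation point further than its update, unless that point qualifies as a trial point. Coordinatewise step sizes and preconditioners lie outside Algorithm 1.

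## 5. Conclusions

With trial steps bounded by $\gamma$, a method of the form of Algorithm 1 can guarantee a residual below $\varepsilon$ from unit initial distance only if $\gamma\sqrt N+V_N$ is at least of order $1/\varepsilon$. The trade-off is sharp up to constants in the settings of Theorem 3.2. Within this class, nonnegative inertia cannot improve the worst-case order for monotone variational inequalities or nonexpansive fixed point problems, however it is alternated, enlarged or adapted. It may still improve constants, or help under further structure such as a potential or an error bound.

## Use of AI tools declaration

The results and the text of this article were produced by an AI system.
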